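# Conditionally Tight Time Bounds for the Faithful Vectorization of Multiparameter Persistent Homology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed barcodes turn multiparameter persistent homology into feature vectors, but known ways of doing so without losing information take time exponential in the number of parameters. We show that this is unavoidable under the Strong Exponential Time Hypothesis. Fix a finite prime field and a number $n$ of parameters, and consider filtered complexes with $N$ simplices. We study three questions: whether homology vanishes, whether two Hilbert decomposition signed measures agree, and whether two rank invariants agree. To these we attach the exponents $a=(n-1)/2$, $n-1$ and $2n-1$. Each question can be answered in time $\tilde O(N^\omega+N^a)$, where $\omega$ is an exponent for matrix multiplication. Under the hypothesis, and when $a>1$, none can be answered in time $O(N^{a-\varepsilon})$. This holds in homological degree at least $3$ for the first question and at least $1$ for the other two. Since the answers are single bits, the lower bounds apply to every encoding of these descriptors. In particular, under the same hypothesis, approximating the two-parameter matching distance within any factor requires essentially cubic time.

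## 1 Introduction

### 1.1 Context

Multiparameter persistent homology describes a simplicial complex filtered by $n$ functions through an $\mathbb R^n$-indexed family of vector spaces, called a persistence module. To be used in machine learning, this module is first reduced to a descriptor, such as its Hilbert function or its rank invariant, and the descriptor is then turned into a vector.

Loiseaux, Scoccola, Carrière, Botnan and Oudot [20] proposed such a pipeline for any number of parameters. They encode the Hilbert function as a signed measure, which they vectorize by convolution or by a sliced Wasserstein kernel. Their descriptor is weaker than the rank invariant, yet their features are fast and accurate, and they argue that the encoding of a descriptor matters as much as its strength. One obstacle remains. Their computation runs over a grid in $\mathbb R^n$: coarse grids lose information, and fine grids become too expensive as $n$ grows.

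This raises a basic question. *Is that cost an artifact of the encoding, or does it belong to the descriptor?* The size of signed barcodes does not settle it, since a kernel or a short list of features could conceivably be evaluated without listing any bars. Indeed, isomorphism of modules given by presentations can be tested in polynomial time, with an exponent independent of $n$ (Remark 2).

### 1.2 Contributions

Call a vectorization *faithful* to a descriptor if two inputs receive the same vector exactly when they have the same descriptor. Such a vectorization solves an equality problem. We determine the complexity of three of these problems, assuming the Strong Exponential Time Hypothesis (SETH), for fixed $n$ and a fixed finite prime field.

| Problem | Exponent $a$ | Lower bound holds for | Upper bound matches for |
|---|---|---|---|
| **Zero**: is $H_i(f)=0$? | $(n-1)/2$ | $i\ge3$, $n\ge4$ | $n\ge6$ |
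| **Hilbert**: are two Hilbert signed measures equal? | $n-1$ | $i\ge1$, $n\ge3$ | $n\ge4$ |
| **Rank**: are two rank invariants equal? | $2n-1$ | $i\ge1$, $n\ge2$ | $n\ge2$ |

The argument has three parts.

- We encode a Boolean formula in $v$ variables in the Hilbert function of a complex with about $2^{v/(n-1)}$ simplices (Theorem 1 and Lemma 1).
- We deduce the three lower bounds (Theorem 2) and their consequences for vectorizations (Corollary 1).
- We give unconditional algorithms running in time $\tilde O(N^\omega+N^a)$ (Theorem 3).

**The cost belongs to the descriptor.** The bound for Hilbert applies to any multiplicative approximation of the Kantorovich–Rubinstein, sliced Wasserstein or convolution distances of [20], taken before discretization. It even applies to one value of the Gaussian convolution, computed to $O(\log N)$ digits.

**Weak descriptors are provably cheaper.** With two parameters, Hilbert functions can be compared in matrix multiplication time. Under SETH, comparing rank invariants takes essentially cubic time. This supports the choice of descriptor made in [20].

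**No other descriptor avoids exponential growth.** The bound for Zero applies to every descriptor that tells nonzero modules from the zero module. For large $n$, its exponent is exactly half that of Hilbert. In degrees $1$ and $2$ we prove a weaker bound $N^{\Omega(n)}$.

### 1.3 Related work

Two-parameter minimal presentations can be computed in cubic time [19], and in matrix multiplication time by Dey, Lavrenko and Mukherjee [13], who also reduce matrix multiplication to that task. Three parameters are treated in [12], and bifiltered graphs in [21]. Clause, Dey, Mémoli and Wang [11] compute the two-parameter signed barcode of the rank invariant in time $O(N^3)$. For general $n$, direct evaluation of the rank invariant costs $O(N^{2n+3})$ [7].

As for hardness, Edelsbrunner and Parsa [15] reduce sparse matrix rank to Betti numbers, and the interleaving distance is NP-hard to compute [4]. The closest results in which the dimension enters concern monomial ideals and unions of boxes. Hilbert series of monomial ideals are NP-hard to compute when the number of variables is unbounded [3], and Klee's measure problem has conditional lower bounds that grow with the dimension [9, 18]. Unions of boxes cannot give the exponent $n-1$, since their volume is computable in time $O(N^{n/2})$ for $n\ge3$ [10].

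We borrow several ideas. Splitting the variables of a formula into groups is standard [23], and the use of general formulas in place of CNFs follows [1]. We use Valiant's conversion of formulas to determinants [24], and our divisibility conditions resemble Chinese remainder secret sharing [2]. The algorithm for Zero combines a new compression step with Chan's partition of space [10]. The algorithms for Hilbert and Rank, included only to show tightness, are a routine recursion in the style of Eppstein [16].

## 2 Background

We fix a prime $p$ and the field $\Bbbk=\mathbb F_p$. We order $\mathbb R^n$ coordinatewise, write $e_j$ for the standard basis vectors, and put $|x|=\sum_jx_j$ and $t_+=\max(t,0)$.

**Filtered complexes.** A filtered complex $(S,f)$ is a finite simplicial complex with a monotonic map $f:S\to\mathbb R^n$. We call $f(\tau)$ the *grade* of $\tau$. The sublevel sets $S_x=\{\tau:f(\tau)\le x\}$ give a finitely presentable (fp) persistence module $H_i(f):x\mapsto H_i(S_x;\Bbbk)$.

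**Descriptors.** The *Hilbert function* of an fp module $M$ is $x\mapsto\dim M(x)$. Its *Hilbert decomposition signed measure* [20, 22] is the unique finite signed point measure $\mu_M$ such that
$$\dim M(x)=\mu_M(\{y:y\le x\})\quad\text{for all }x.$$
The *rank invariant* sends each pair $x\le y$ to the rank of $M(x)\to M(y)$.

**Model of computation.** The input is one or two filtered complexes, with $N$ simplices in total. We work on a word RAM and compare coordinates of grades in unit time. Implicit constants may depend on $n$, $i$ and $p$, and $\tilde O$ hides powers of $\log N$. We fix $\omega\in(2,2.38]$ such that $q\times q$ matrices over $\Bbbk$ can be multiplied in time $O(q^\omega)$.

**Hypotheses.** SETH [17] says that there is no $\delta>0$ such that, for every clause width, CNF satisfiability in $v$ variables can be decided in time $O(2^{(1-\delta)v})$. It implies the following statement, which suffices for our main results.

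**Hypothesis F** (cf. [1]). There is no $\delta>0$ such that satisfiability of formulas over $\wedge,\vee,\neg$, with $v$ variables and size $\ell$, can be decided in time $2^{(1-\delta)v}\ell^{O(1)}$.

Our reductions are deterministic. The randomized versions of the hypotheses therefore exclude randomized algorithms.

## 3 The cost of faithful vectorization

In this section we state the results and explain the main ideas. The proofs are in Appendix A.

### 3.1 Formulas as Hilbert functions

Fix $m\ge2$. Given $b\ge1$, put
$$v=(m-1)b,\qquad k=2^b,\qquad c=(m-1)(k-1),\qquad \Gamma=\{0,\dots,k-1\}^{m-1}\times\{0,\dots,c\}.$$
For $x\in\Gamma$, let $z(x)\in\{0,1\}^v$ be the concatenation of the $b$-digit binary expansions of $x_1,\dots,x_{m-1}$. Then $z$ is a bijection from the antichain $\Sigma=\{x\in\Gamma:|x|=c\}$ onto $\{0,1\}^v$.

**Definition 1.** A *labeled system* is a finite list of nonzero homogeneous linear equations, stored sparsely. Each equation is either *permanent* or has a label $(j,t)$, where $t\ge1$ and $te_j\in\Gamma$. An equation is *active* at $x\in\Gamma$ if it is permanent or if its label satisfies $t\le x_j$.

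Equations can only be added as $x$ increases. Nevertheless, a system of size close to $k$ can read all the binary digits of a point of $\Sigma$.

**Theorem 1.** *Let $A(z)=A_0+\sum_{s=1}^vz_sA_s$, with $A_s\in\Bbbk^{r\times r}$. In time $k\,(rv)^{O(1)}$ one can construct a labeled system over $\Bbbk$ with the following properties. Here $\sigma_A(x)$ is the dimension of the solution space of the equations active at $x$, and $\rho\ge1$ depends only on $p$, $r$ and $v$.*

1. *Each label is carried by exactly $\rho$ equations. The number of equations active at $x$, minus the number of unknowns, is $\rho(|x|-c)$.*
2. *If $|x|>c$, then $\sigma_A(x)=0$. If $x\in\Sigma$, then $\sigma_A(x)\neq0$ if and only if $A(z(x))$ is singular.*
3. *We have $\sigma_A(x)\ge\rho(c-|x|)_+$. Equality holds on all of $\Gamma$ if and only if $A(z)$ is invertible for every $z\in\{0,1\}^v$.*

The unknown of the system is a vector of polynomials. Raising $x_j$ forces it to be divisible by one more factor, and on $\Sigma$ these factors use up its entire degree. The factors are chosen so that the values of their product at fixed points spell out $z(x)$.

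The following standard lemma turns equations into topology.

**Lemma 1.** *Consider generators and nonzero linear relations over $\Bbbk$ with grades in $\mathbb R^n_{\ge0}$, where the grade of each relation is at least those of the generators it involves. Let $L\ge1$ be the number of generators plus the number of nonzero coefficients. In time $O(L)$ one can build a filtered complex of dimension at most $2$ with the following property. For $x\ge0$, the spaces $H_1(S_x)$ and $H_2(S_x)$ are, naturally in $x$, the cokernel and the kernel of the relation matrix restricted to grades at most $x$. All other sublevel sets are empty.*

### 3.2 Lower bounds

**Theorem 2.** *Assume Hypothesis F, and let $\varepsilon>0$.*

1. *For $n\ge4$ and $i\ge3$, no algorithm decides whether $H_i(f)=0$ in time $O(N^{(n-1)/2-\varepsilon})$.*
2. *For $n\ge3$ and $i\ge1$, no algorithm decides whether $\mu_{H_i(f)}=\mu_{H_i(f')}$ in time $O(N^{n-1-\varepsilon})$. This holds even if both measures have total mass zero, and the rank invariants are promised to agree whenever the measures do.*
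3. *For $n\ge2$ and $i\ge1$, no algorithm decides whether $H_i(f)$ and $H_i(f')$ have the same rank invariant in time $O(N^{2n-1-\varepsilon})$.*

Part 2 follows directly from Theorem 1. For part 3, the source and the target of a structure map each control $n$ of the coordinates. For part 1, a satisfying assignment is a grade at which $H_1$ and $H_2$ are both nonzero, and the Künneth formula detects this.

Simpler constructions give weaker bounds in low degrees.

**Proposition 1.** *Assume SETH, and let $\varepsilon>0$.*

1. *For $n\ge4$, equality of the Hilbert functions of $H_0$ of two filtered graphs cannot be decided in time $O(N^{\lfloor n/2\rfloor-\varepsilon})$.*
2. *For $n\ge8$ and $i\in\{1,2\}$, whether $H_i(f)=0$ cannot be decided in time $O(N^{\lfloor n/2\rfloor/3-\varepsilon})$.*

**Remark 1.** All our complexes have bounded dimension. By barycentric subdivision, the lower bounds therefore also hold for clique complexes filtered by functions on their vertices.

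### 3.3 Consequences for vectorizations

Let $D$ be a nonnegative function of pairs of isomorphism classes of fp modules. An algorithm *estimates* $D$ in degree $i$ if its output is zero exactly when $D(H_i(f),H_i(f'))=0$. Approximating $D$ within any finite factor estimates it. Likewise, computing a descriptor $\Phi$ as a bit string estimates the indicator of $\Phi(M)\ne\Phi(M')$. The next result is thus immediate from Theorem 2.

**Corollary 1.** *Assume Hypothesis F, and let $\varepsilon>0$. In each of the following cases, $D$ cannot be estimated in degree $i$ in time $O(N^{a-\varepsilon})$.*

1. *$D(M,0)=0$ exactly when $M=0$; here $n\ge4$, $i\ge3$ and $a=(n-1)/2$.*
2. *$D$ vanishes when the rank invariants agree and is positive when the Hilbert functions differ; here $n\ge3$, $i\ge1$ and $a=n-1$.*
3. *$D$ vanishes exactly when the rank invariants agree; here $n\ge2$, $i\ge1$ and $a=2n-1$.*

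Case 2 includes the Kantorovich–Rubinstein distance between Hilbert signed measures, their sliced Wasserstein distance over all directions, and the $L^2$ distance between their Gaussian convolutions [20]. It also includes the sup distance between multiparameter landscapes [25]. Case 3 includes the matching distance [8] and every metric on minimal rank decompositions [5].

A single numerical feature is already hard to compute accurately.

**Proposition 2.** *Assume Hypothesis F. Let $n\ge3$, $\varepsilon>0$ and $K(y)=\exp(-\|y\|_2^2/2)$. For filtrations with rational grades in $[1,2]^n$, the number $(K*\mu_{H_1(f)})(0)$ cannot be computed to additive error $(8N)^{-n}$ in time $O(N^{n-1-\varepsilon})$.*

**Remark 2.** The hard instances in parts 2 and 3 of Theorem 2 come with presentations of size $O(N)$. Isomorphism of such modules can be decided in time polynomial in $N$ and $n$. Indeed, let $P$ be the set of grades occurring in the two presentations. Restriction to $P$ followed by left Kan extension is right exact and fixes the free modules generated in $P$, so it fixes both modules. It therefore suffices to test the restrictions to $P$, which is possible in polynomial time [6]. So, for large $n$ and under Hypothesis F, the Hilbert functions of presented modules are harder to compare than the modules themselves.

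### 3.4 Matching algorithms

**Theorem 3.** *Let $n\ge2$ and $i\ge0$. The problems Zero, Hilbert and Rank can be solved deterministically in time $\tilde O(N^\omega+N^a)$, with $a=(n-1)/2$, $n-1$ and $2n-1$, respectively.*

**Computation.** For Zero, we must check that boundaries generate the cycles at every grade. We subdivide the first $n-1$ coordinates. Inside a box, only the boundaries whose grade exceeds the bottom of the box in at least two of these coordinates matter. If there are $\kappa$ of them, then either homology is nonzero, or the problem compresses to size $O(\kappa)$ (Lemma 3). Chan's partition reduces $\kappa$ at the rate needed for the exponent $(n-1)/2$.

## 4 Conclusions

Under SETH, the growth in cost with the number of parameters cannot be removed by a better faithful encoding of signed barcodes. In the ranges given in Section 1.2, the optimal exponent is $(n-1)/2$ for detecting homology, $n-1$ for the Hilbert signed measure, and $2n-1$ for the rank invariant.

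**Limitations.** (1) The lower bounds are conditional and worst-case, and they are proved in positive characteristic. (2) They do not apply to features sampled on a fixed coarse grid, or computed with a large additive error. (3) They do not match the upper bounds when $a<\omega$, nor in the low degrees of Proposition 1.

**Future work.** The exponent of Hilbert for graphs, which we place between $\lfloor n/2\rfloor$ and $n-1$ for $n\ge4$, is the most relevant open case for applications. The exponent of Zero in degrees $1$ and $2$ also remains to be found.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.

[2] C. Asmuth, J. Bloom. A modular approach to key safeguarding. *IEEE Trans. Inform. Theory* 29, 1983.

[3] D. Bayer, M. Stillman. Computation of Hilbert functions. *J. Symbolic Comput.* 14, 1992.

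[4] H. B. Bjerkevik, M. B. Botnan, M. Kerber. Computing the interleaving distance is NP-hard. *Found. Comput. Math.* 20, 2020.

[5] M. B. Botnan, S. Oppermann, S. Oudot. Signed barcodes for multi-parameter persistence via rank decompositions. *SoCG*, 2022.

[6] P. A. Brooksbank, E. M. Luks. Testing isomorphism of modules. *J. Algebra* 320, 2008.

[7] G. Carlsson, G. Singh, A. Zomorodian. Computing multidimensional persistence. arXiv:0907.2423.

[8] A. Cerri, B. Di Fabio, M. Ferri, P. Frosini, C. Landi. Betti numbers in multidimensional persistent homology are stable functions. *Math. Methods Appl. Sci.* 36, 2013.

[9] T. M. Chan. A (slightly) faster algorithm for Klee's measure problem. *Comput. Geom.* 43, 2010.

[10] T. M. Chan. Klee's measure problem made easy. *FOCS*, 2013.

[11] N. Clause, T. K. Dey, F. Mémoli, B. Wang. Meta-diagrams for 2-parameter persistence. *SoCG*, 2023.

[12] *Computing homology presentations from 3-parameter filtrations efficiently.* arXiv:2612.15321.

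[13] T. K. Dey, M. Lavrenko, S. Mukherjee. An optimal algorithm for computing minimal homology presentation and resolution in 2-parameter. arXiv:2612.05934.

[14] J.-G. Dumas, C. Pernet, Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. *J. Symbolic Comput.* 83, 2017.

[15] H. Edelsbrunner, S. Parsa. On the computational complexity of Betti numbers: reductions from matrix rank. *SODA*, 2014.

[16] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *J. Algorithms* 17, 1994.

[17] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

[18] M. Künnemann. A tight (non-combinatorial) conditional lower bound for Klee's measure problem in 3D. *FOCS*, 2022.

[19] M. Lesnick, M. Wright. Computing minimal presentations and bigraded Betti numbers of 2-parameter persistent homology. *SIAM J. Appl. Algebra Geom.* 6, 2022.

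[20] D. Loiseaux, L. Scoccola, M. Carrière, M. B. Botnan, S. Oudot. Stable vectorization of multiparameter persistent homology using signed barcodes as measures. *NeurIPS*, 2023.

[21] Y. Luo, D. Morozov, L. Scoccola. Computing Betti tables and minimal presentations of zero-dimensional persistent homology. arXiv:2410.22242.

[22] S. Oudot, L. Scoccola. On the stability of multigraded Betti numbers and Hilbert functions. *SIAM J. Appl. Algebra Geom.* 8, 2024.

[23] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[24] L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.

[25] O. Vipond. Multiparameter persistence landscapes. *J. Mach. Learn. Res.* 21, 2020.

[26] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

## Appendix A. Proofs

We use three known facts.

- **(F1)** An arithmetic formula of size $\ell$ can be converted in polynomial time into a square matrix of size $O(\ell)$, with constants and variables as entries, whose determinant is the polynomial computed by the formula [24].
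- **(F2)** Over any field, polynomials of degree at most $q$ can be multiplied, or divided with remainder, by a straight-line program of length $q\log^{O(1)}q$. The program is constructible within the same bound, and it inverts only constants and the leading coefficient of the divisor [26, Chapters 8–9].
- **(F3)** Given two flags in $\Bbbk^q$, one can compute in time $O(q^\omega)$ a basis *adapted* to both, meaning that each member of either flag is spanned by a subset of the basis. This is the Bruhat decomposition of a change-of-basis matrix [14]. In particular, a flag can be intersected with a subspace in this time.

### A.1 Proof of Theorem 1

**The factors.** Put $g=v+1$. Let $\mathbb L$ be the smallest extension of $\Bbbk$ with at least $g^2+2$ elements; it can be found by exhaustive search in time $v^{O(1)}$. Choose distinct $\beta_0,\dots,\beta_v\in\mathbb L$ and an element $\theta\in\mathbb L\setminus\{0,1\}$.

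To a label $(j,t)$, attach the vector
$$\eta_{j,t}=z(te_j)-z((t-1)e_j)\in\{0,\pm1\}^v.$$
For $j<m$, this vector is nonzero, is supported on the $j$th group of bits, and depends only on $j$ and the $2$-adic valuation of $t$. For $j=m$ it is zero. So exactly $(m-1)b+1=g$ vectors occur, and different values of $j$ give different vectors.

For each such vector $\eta$, we choose $Q_\eta\in\mathbb L[T]$ of degree exactly $g$, with
$$Q_\eta(\beta_0)=1,\qquad Q_\eta(\beta_s)=\theta^{\eta_s}\quad(1\le s\le v),$$
so that these $g$ polynomials are pairwise coprime. To do so, let $I_\eta$ be the interpolant of degree at most $v$, let $\Omega=\prod_{s=0}^v(T-\beta_s)$, and take $Q_\eta=I_\eta+\gamma\Omega$ with $\gamma\ne0$. The previously chosen polynomials have fewer than $g^2$ roots in the algebraic closure. None of these is a $\beta_s$, so each excludes at most one value of $\gamma$. A suitable $\gamma$ therefore exists, and we find it by trying all values.

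Define
$$P_{j,t}=\prod_{u=1}^tQ_{\eta_{j,u}},\qquad P_x=\prod_{j=1}^mP_{j,x_j}.$$
The $m$ factors of $P_x$ are pairwise coprime, and $\deg P_x=g|x|$. By telescoping, $P_x(\beta_0)=1$ and $P_x(\beta_s)=\theta^{z_s(x)}$. Hence the linear functionals
$$\lambda_0(F)=F(\beta_0),\qquad\lambda_s(F)=\frac{F(\beta_s)-F(\beta_0)}{\theta-1}\quad(1\le s\le v)$$
satisfy
$$\lambda_0(P_x)=1,\qquad\lambda_s(P_x)=z_s(x).\tag{1}$$

**The equations.** The unknown is a vector $F\in\mathbb L[T]^r$ of polynomials of degree at most $gc$. It has $r(gc+1)$ coefficients. Applying all operations componentwise, we impose the $r$ permanent equations
$$\sum_{s=0}^vA_s\,\lambda_s(F)=0,\tag{2}$$
and, with label $(j,t)$, the $rg$ equations
$$(F\ \mathrm{quo}\ P_{j,t-1})\bmod Q_{\eta_{j,t}}=0.\tag{3}$$
The number of equations active at $x$, minus the number of unknowns, is $r+rg|x|-r(gc+1)=rg(|x|-c)$.

By induction on $t$, the equations with labels $(j,1),\dots,(j,t)$ say that $P_{j,t}$ divides $F$. By coprimality, the labeled equations active at $x$ say that $P_x$ divides $F$. If $|x|>c$, this forces $F=0$. If $|x|=c$, it means that $F=P_x\xi$ for some $\xi\in\mathbb L^r$, and then (1) turns (2) into
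$$A(z(x))\,\xi=0.$$

**Sparsification.** For fixed $j$, the left-hand sides of (3) are the digits of $F$ in a mixed radix expansion. To compute them, reduce $F$ modulo the product of all the radices, divide by the product of the first half of the radices, and recurse on the remainder and on the quotient. By (F2), this is a straight-line program of length $k(rv)^{O(1)}$ in the coefficients of $F$. The left-hand sides of (2) are computed within the same bound by Horner's rule.

Only constants are inverted, so every intermediate result is a polynomial in the coefficients of $F$. Replace each by its homogeneous part of degree one. The outputs do not change, since they are linear. Each step now has the form $w=\alpha w'+\alpha'w''$, with constants that can be found by running the program on $F=0$.

Introduce one unknown and one permanent equation for each step. Replace each equation in (2) and (3) by $w=0$, where $w$ is the corresponding output. This changes neither the dimensions of the solution spaces nor the difference between the numbers of equations and unknowns. Finally, write everything in a basis of $\mathbb L$ over $\Bbbk$, which multiplies both quantities by $[\mathbb L:\Bbbk]$.

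All the resulting equations are nonzero, and the construction takes time $k(rv)^{O(1)}$. Parts 1 and 2 follow, with $\rho=rg[\mathbb L:\Bbbk]$.

**Part 3.** The inequality follows from part 1. Suppose that every $A(z)$ is invertible, and let $|x|\le c$. Raising $x_m$ leads to a point of $\Sigma$, where the active system is square and nonsingular. The equations active at $x$ are therefore independent, which gives equality. The case $|x|>c$ and the converse follow from part 2. ∎

### A.2 Proof of Lemma 1

Start with a base vertex of grade $0$. For each generator, attach a cycle of three edges at the base vertex, giving the new simplices the grade of the generator.

Lift the coefficients of a relation to $\{0,\dots,p-1\}$. Traversing each cycle the prescribed number of times gives a closed edge path $y_0,\dots,y_h=y_0$ with $h\ge3$. Add new vertices $w_0,\dots,w_{h-1},o$ and the triangles
$$y_uy_{u+1}w_u,\qquad y_{u+1}w_uw_{u+1},\qquad w_uw_{u+1}o\qquad(u\in\mathbb Z/h).$$
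Give all the new simplices the grade of the relation. This attaches a disk along the path, using $O(h)$ simplices.

For $x\ge0$, the space $S_x$ is thus a CW complex with one vertex, one loop for each generator of grade at most $x$, and one $2$-cell for each relation of grade at most $x$. Its cellular chain complex gives the claim. ∎

### A.3 Proof of Theorem 2

Take $m=n$ in parts 1 and 2, and $m=2n$ in part 3. Let $\Psi$ be a formula of size $\ell$. Add fewer than $m$ dummy variables so that the number $v$ of variables is a multiple of $m-1$.

Replace $\neg u$ by $1-u$, replace $u\wedge w$ by $uw$, and replace $u\vee w$ by $1-(1-u)(1-w)$. By (F1), we obtain a matrix $A(z)$ of size $r=O(\ell)$ with $\det A(z)=1-\Psi(z)$ on $\{0,1\}^v$. Apply Theorem 1 to $A$ and to the constant $r\times r$ identity matrix $I$. The two systems have the same $\rho$, and
$$\sigma_A\ge\sigma_I,\qquad\sigma_A=\sigma_I\iff\Psi\text{ is unsatisfiable}.\tag{4}$$
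For a real point $x\ge0$, we interpret $\sigma_A(x)$ and $|x|$ by first replacing $x$ with the largest point of $\Gamma$ below it.

It suffices to treat the smallest degree in each part. Suspension, with both poles in grade $0$, raises positive homological degrees by one at a constant-factor cost.

**Part 2.** Apply Lemma 1 with the unknowns as generators, in grade $0$. The relations are the permanent equations, in grade $0$, and the equations with label $(j,t)$, in grade $te_j$. Call the result $(S_A,f_A)$. For $x\ge0$, part 1 of Theorem 1 gives
$$\dim H_1(f_A)(x)=\sigma_A(x),\qquad\dim H_2(f_A)(x)=\sigma_A(x)+\rho(|x|-c).\tag{5}$$

By (4), the modules $H_1(f_A)$ and $H_1(f_I)$ have the same Hilbert function exactly when $\Psi$ is unsatisfiable. Their structure maps between nonnegative grades are surjective, so equal Hilbert functions imply equal rank invariants. Both modules vanish at large grades, so their measures have total mass zero.

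**Part 1.** Let $X$ be the order complex of the product of the face poset of $S_A$ with itself. Give a chain with largest element $(\tau,\tau')$ the coordinatewise maximum of $f_A(\tau)$ and $f_A(\tau')$ as its grade. Then $X$ has $O(|S_A|^2)$ simplices, and $X_x$ triangulates $(S_A)_x\times(S_A)_x$. Since $S_A$ has dimension $2$, the Künneth formula gives
$$\dim H_3(X_x)=2\,\dim H_1(f_A)(x)\cdot\dim H_2(f_A)(x).$$

If $\Psi$ is unsatisfiable, the two dimensions on the right are $\rho(c-|x|)_+$ and $\rho(|x|-c)_+$ for $x\ge0$, so $H_3(X_x)=0$ everywhere. If $x\in\Sigma$ and $z(x)$ satisfies $\Psi$, then by (5) both dimensions equal $\sigma_A(x)>0$.

**Part 3.** Let $o=(c+1,\dots,c+1)\in\mathbb R^n$. View each equation $E$ as a linear combination of the unknowns, and apply Lemma 1 to the following data.

- Each unknown is a generator, and each permanent equation is a relation, in grade $o$.
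- Each equation $E$ with label $(j,t)$, where $j\le n$, gives a new generator $u_E$ in grade $te_j$ and a relation $u_E-E$ in grade $o$.
- Each equation with label $(n+j,t)$ is a relation in grade $o+te_j$.

Let $M_A$ be the resulting module $H_1$, and let $0\le x\le y$ in $\mathbb R^n$. If $y\not\ge o$, no relation is present. The rank of $M_A(x)\to M_A(y)$ is then the number of generators present at $x$, which is the same for $A$ and for $I$.

If $y\ge o$, then $M_A(y)$ is the span of the unknowns modulo the equations active at $(0,y-o)$. When $x\ge o$, the map is onto. Otherwise its image is spanned by the equations with labels $(j,t)$ such that $j\le n$ and $t\le x_j$. Hence
$$\operatorname{rank}\big(M_A(x)\to M_A(y)\big)=\begin{cases}\sigma_A(0,y-o)&\text{if }x\ge o,\\ \sigma_A(0,y-o)-\sigma_A(x,y-o)&\text{otherwise.}\end{cases}$$

Every point of $\Gamma$ has the form $(x,y-o)$ with $x\le o\le y$ and $x\not\ge o$. So $M_A$ and $M_I$ have the same rank invariant exactly when $\sigma_A=\sigma_I$, that is, when $\Psi$ is unsatisfiable.

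**Running time.** Let $a$ be the exponent of the part under consideration. The assumptions on $n$ give $a>1$. Since $2^v=k^{m-1}$, in all three parts the instance is built in time $2^{v/a}\ell^{O(1)}$. An $O(N^{a-\varepsilon})$ algorithm would therefore decide satisfiability in time
$$\big(2^{v/a}+2^{(1-\varepsilon/a)v}\big)\,\ell^{O(1)},$$
contradicting Hypothesis F. ∎

### A.4 Proof of Proposition 1

Put $d=\lfloor n/2\rfloor$. Split the variables of a CNF formula $\Psi$ into $d$ equal groups, padding if necessary. Number the assignments of each group by $t\in\{0,\dots,k-1\}$, where $k=2^{v/d}$, and set
$$a_{j,t}=te_{2j-1}+(k-1-t)e_{2j}.$$
At the point $\sum_ja_{j,t_j}$, the grades $a_{j,t}$ that are present are exactly those with $t=t_j$.

**Part 1.** Build a two-terminal graph $G_1$ from $d$ bundles in series, where bundle $j$ consists of parallel edges with grades $a_{j,0},\dots,a_{j,k-1}$.

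Next, write $\neg\Psi$ with negations only on variables. Turn $\wedge$ and $\vee$ into series and parallel composition. Turn a literal of group $j$ into parallel edges with grades $a_{j,t}$, one for each $t$ that makes the literal true. Let $G_2$ be this graph in series with a copy of $G_1$. Subdivide all edges to make the graphs simple, and give all vertices grade $0$.

Let $\phi_u(x)\in\{0,1\}$ indicate whether the terminals of $G_u$ are connected at $x$. If $\Psi$ is unsatisfiable, then $\phi_1=\phi_2$. Indeed, $\phi_1(x)=1$ provides a full assignment whose edges are all present, and this assignment satisfies $\neg\Psi$. If instead $(t_j)_j$ satisfies $\Psi$, then $\phi_1\ne\phi_2$ at $\sum_ja_{j,t_j}$.

Let $G_u^+$ be $G_u$ with a new path of grade $0$ between its terminals. At $x\ge0$, it has $1-\phi_u(x)$ fewer components than $G_u$. So $G_1\sqcup G_2^+$ and $G_1^+\sqcup G_2$ have the same Hilbert function in degree $0$ exactly when $\Psi$ is unsatisfiable. These graphs have size $O(k\ell)$, and $d\ge2$, so we conclude as in Section A.3.

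**Part 2.** Arrange the clauses in a cycle, repeating some so that there are at least four. For each clause, create a vertex of grade $a_{j,t}$ for every partial assignment $(j,t)$ that satisfies it. Join two vertices when their clauses are equal or consecutive.

Add *apex* vertices of grades $te_{2j-1}+(k-t)e_{2j}$, for all $j$ and $1\le t<k$, and join them to all other vertices. Take the $2$-skeleton of the clique complex, with each simplex entering as soon as its vertices have entered. It has $O(k^3\ell^3)$ simplices.

If an apex is present at $x$, the clique complex is a cone, so $H_1=0$. Otherwise, the vertices belonging to one clause have the same closed neighborhood. The clique complex is then homotopy equivalent to the subgraph of the cycle induced by the clauses that have a vertex present. Thus $H_1\ne0$ exactly when no apex is present and every clause has a vertex present.

If no apex is present, at most one $a_{j,t}$ is present for each $j$. So $H_1\ne0$ yields a partial assignment satisfying every clause. Conversely, a satisfying assignment $(t_j)_j$ gives $H_1\ne0$ at $\sum_ja_{j,t_j}$. Since $d/3>1$, we conclude as before. Suspension gives degree $2$. ∎

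### A.5 Proof of Proposition 2

Rescale the filtrations $f_A$ and $f_I$ of Section A.3 by $x\mapsto(1,\dots,1)+x/(c+1)$. Since $e^{-y^2/2}=\int_y^\infty we^{-w^2/2}\,dw$, every fp module $M$ satisfies
$$(K*\mu_M)(0)=\int_{\mathbb R^n}\dim M(w)\prod_jw_je^{-w_j^2/2}\,dw.$$

If $\Psi$ is unsatisfiable, the two values are equal. Otherwise, by (4), the difference of the Hilbert functions is nonnegative and supported in $[1,\infty)^n$. It is at least $1$ on a cube of side $1/(c+1)$ inside $[1,2]^n$. As $we^{-w^2/2}>1/4$ on $[1,2]$, the two values differ by at least $\Delta=(4(c+1))^{-n}$.

Both complexes have more than $c$ simplices, so each value is computed with error at most $\Delta/8$. Comparing the computed difference with $\Delta/2$ decides satisfiability, and we conclude as in Section A.3. ∎

### A.6 Proof of Theorem 3

We replace the coordinates of grades by their ranks, so that all grades lie in $\{0,\dots,N\}^n$. In this section, $a$ and $b$ denote corners of boxes.

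**Definition 2.** A *flag system* $Z$ on a box $[a,b]\subset\mathbb Z^m$ is a vector space $V$ with flags $V^j_{a_j}\subseteq\dots\subseteq V^j_{b_j}=V$, for $1\le j\le m$. We put
$$Z(x)=\bigcap_jV^j_{x_j},\qquad V^j_{a_j-1}=0.$$
Each flag is stored as an adapted basis, together with the index at which each basis vector enters.

The $i$-cycles of the sublevel sets form a flag system $Z_i$, and the $i$-chains form a flag system $C_i$. By (F3), a flag system of dimension $q$ can be restricted to a smaller box in time $O(q^\omega)$.

#### Hilbert and Rank

**Lemma 2.** *Let $Z$ be a flag system of dimension $q$ with $m\ge2$ flags. In time $\tilde O(q^\omega+q^{m-1})$, one can write $\dim Z(x)$ as an integer combination of $O(q^{m-1})$ functions of the form $\mathbf 1[u\le x]$.*

*Proof.* Refine all flags to complete flags indexed by $0,\dots,q$. A decomposition for the refined system gives one for $Z$, by sending each refined index to the original index of its basis vector. In the refined system, the coefficient at $u\in\{1,\dots,q\}^m$ is the alternating sum of $\dim Z$ over the vertices of the unit cube with top vertex $u$. All other coefficients vanish.

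Recursively halve the first $m-1$ sides of the box, letting adjacent halves share their boundary, until these sides have length one. Suppose that they currently have length at most $w$. Then $U=\bigcap_{j<m}V^j_{a_j}$ has codimension at most $(m-1)w$.

A basis adapted to $U$ and to the last flag gives a decomposition $V=U\oplus V'$. It splits the last flag by construction, and it splits the others because all their members contain $U$. The contribution of $U$ to $\dim Z(x)$ depends only on $x_m$, so its alternating sums vanish. We may therefore continue with $V'$.

The cost satisfies $T(w)\le2^{m-1}T(\lceil w/2\rceil)+O(w^\omega)$. When $w=1$, the dimension is bounded, and nonzero coefficients occur only at the $O(1)$ jumps of the last flag. ∎

Since $\dim H_i=\dim Z_i+\dim Z_{i+1}-\dim C_{i+1}$, Lemma 2 computes $\mu_{H_i(f)}$. Sorting the atoms solves Hilbert.

For $x\le y$, the rank of $H_i(S_x)\to H_i(S_y)$ equals
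$$\dim Z_i(x)+\dim Z_{i+1}(y)-\dim\big(\partial^{-1}C_i(x)\cap C_{i+1}(y)\big).$$
Each term comes from a system of $2n$ flags. By Lemma 2, the difference of two rank invariants is a combination of $O(N^{2n-1})$ functions $\mathbf 1[u\le x]\,\mathbf 1[w\le y]$.

Substitute $\mathbf 1[w_j\le y_j]=\mathbf 1[y_j\le N]-\mathbf 1[y_j\le w_j-1]$, and collect the resulting terms of the form $\mathbf 1[u\le x]\,\mathbf 1[y\le w]$. On the set $\{x\le y\}$, the terms with $u\not\le w$ vanish. The others are linearly independent there, by triangularity with respect to inclusion of the boxes $[u,w]$. Checking their coefficients solves Rank.

#### Zero

An *instance* is a flag system $Z$ on a box $[a,b]\subset\mathbb Z^n$, together with a list of *generators*. Each generator has a grade $x\in[a,b]$ and is a vector of $Z(x)$. The instance is *complete* if every $Z(x)$ is spanned by the generators of grade at most $x$. Its *size* is $\dim V$ plus the number of generators.

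The cycles $Z_i$, with a generator $\partial\tau$ of grade $f(\tau)$ for each $(i+1)$-simplex $\tau$, form an instance of size $O(N)$. It can be computed in time $O(N^\omega)$, and it is complete exactly when $H_i(f)=0$.

Put $d=n-1$. A generator of grade $x$ is *raised* in coordinate $j$ if $x_j>a_j$. It is *mixed* if it is raised in at least two of the coordinates $1,\dots,d$.

**Lemma 3.** *Given an instance of size $q$ with $\kappa$ mixed generators, in time $O(q^\omega)$ one can either determine that it is incomplete, or construct an instance on the same box that is complete if and only if the given one is. The new instance has $\dim V\le d\kappa$, size $O(\kappa)$, and the same list of grades of mixed generators.*

*Proof.* For $j\le d$, define
$$\Pi_j=\{x\in[a,b]:x_l=a_l\text{ for }l\ne j,n\},\qquad U_j=\bigcap_{l\ne j,n}V^l_{a_l},$$
$$Y_j(s,t)=V^j_s\cap V^n_t,\qquad Y_j^-(s,t)=Y_j(s-1,t)+Y_j(s,t-1).$$
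The unmixed generators are exactly those with grade in some $\Pi_j$. On $\Pi_j$, the values of $Z$ are the spaces $U_j\cap Y_j(s,t)$.

A basis adapted to flags $j$ and $n$ is the same as a choice, for each *bigrade* $(s,t)$, of vectors of $Y_j(s,t)$ forming a basis modulo $Y_j^-(s,t)$. Indeed, such vectors span all the spaces $Y_j(s,t)$, by induction. There are $\dim V$ of them, because $\dim(Y_j/Y_j^-)$ is the mixed second difference of $\dim Y_j$. The same description applies inside $U_j$.

*Step 1: test the faces.* For each $j$, compute a basis of $U_j$ adapted to flags $j$ and $n$. Express the generators with grade in $\Pi_j$ in this basis. By induction on the grade, they generate $Z$ on $\Pi_j$ exactly when, for each bigrade, the block of this matrix whose rows and columns have that bigrade has full row rank. If a test fails, the instance is incomplete.

Otherwise, the unmixed generators generate the submodule $Z^\circ\subseteq Z$ generated by all the values of $Z$ on $\Pi_1\cup\dots\cup\Pi_d$. The instance is then complete if and only if the mixed generators generate $Z/Z^\circ$.

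*Step 2: remove summands.* Call a flag system *$j$-reduced* if
$$U_j\cap Y_j(s,t)\subseteq Y_j^-(s,t)\quad\text{for all }s,t.$$
This property passes to direct summands.

Fix $j$. For each $(s,t)$, choose vectors of $U_j\cap Y_j(s,t)$ giving a basis of its image in $Y_j(s,t)/Y_j^-(s,t)$, and extend them to a basis of this quotient. These choices can be read off the equal-bigrade blocks of the inclusion $U_j\to V$, written in adapted bases.

Let $P$ be the span of the vectors chosen first, over all $(s,t)$, and let $V'$ be the span of the others. The decomposition $V=P\oplus V'$ splits flags $j$ and $n$. It splits the other flags because all their members contain $P$. The summand $P$ is generated by its values on $\Pi_j$, so removing it does not change $Z/Z^\circ$. The summand $V'$ is $j$-reduced, because the image of $U_j\cap Y_j(s,t)$ in the quotient lies entirely in the $P$-component.

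Do this for $j=1,\dots,d$ in turn. The remaining flag system is $j$-reduced for all $j$. As its generators, take the projections of the mixed generators, together with an adapted basis of each of its spaces $U_j$, placed at the corresponding grades in $\Pi_j$. By Step 1, the new instance is complete if and only if the old one is. From now on, the notation refers to the new instance.

*Step 3: bound the dimension.* Suppose that the instance is complete, and let $C$ be the span of the mixed generators. We claim that
$$Y_j(s,t)\subseteq V^j_{a_j}+C\quad\text{for all }j,s,t.$$
The space $Y_j(s,t)$ equals $Z(x)$, where $x_j=s$, $x_n=t$, and $x_l=b_l$ for the other $l$. So it is spanned by generators, and each of these is of one of three kinds.

- It is mixed, so it lies in $C$.
- It is not raised in coordinate $j$, so it lies in $V^j_{a_j}$.
- It has grade in $\Pi_j$, so it lies in $U_j\cap Y_j(s,t)\subseteq Y_j^-(s,t)$.

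The claim follows by induction on $s+t$. Hence each $V^j_{a_j}$ has codimension at most $\kappa$, and $U=\bigcap_{j\le d}V^j_{a_j}$ has codimension at most $d\kappa$. On the other hand, for every $t$,
$$U\cap V^n_t=U_1\cap Y_1(a_1,t)\subseteq Y_1^-(a_1,t)\subseteq V^n_{t-1},$$
so $U=0$. Thus $\dim V\le d\kappa$.

If this inequality fails, we report that the instance is incomplete. If it holds, the new instance has at most $\kappa+d^2\kappa$ generators, as required. ∎

**The recursion.** At each node, apply Lemma 3, and stop if it finds the instance incomplete. Otherwise, if $\kappa=0$, then $V=0$ and the instance is complete. If $\kappa>0$, cut the box by Chan's weighted median rule [10], as follows.

Keep the coordinates $1,\dots,d$ in a queue, and let $\pi(j)\in\{1,\dots,d\}$ be the position of $j$. For each generator, and each pair $\{j,l\}\subseteq\{1,\dots,d\}$ of coordinates in which it is raised, create an item of weight $2^{(\pi(j)+\pi(l))/d}$. The total weight lies between $\kappa$ and $2d^2\kappa$, and Lemma 3 does not change it.

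Let $j$ be first in the queue. Among the items involving $j$, let $t$ be a weighted median of the $j$th coordinates of their grades, chosen among the values that occur. Form two children.

- On $\{x_j\le t-1\}$, restrict $Z$ and discard the generators whose grades lie outside.
- On $\{x_j\ge t\}$, restrict $Z$ and replace the $j$th coordinate of each grade by its maximum with $t$.

The parent is complete if and only if both children are. If no item involves $j$, make no cut and keep a single child. In either case, move $j$ to the end of the queue.

No new items are created. An item involving $j$ survives in the first child only if its coordinate is less than $t$, and in the second only if it is greater than $t$. So each child keeps at most half of the weight of these items, and moving $j$ multiplies that weight by $2^{(d-2)/d}$. The weights of all other items are multiplied by $2^{-2/d}$. The total weight of a child is therefore at most $2^{-2/d}$ times that of its parent.

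At depth $h$, there are at most $2^h$ nodes, each with $\kappa=O(N2^{-2h/d})$. The depth is at most $\frac d2\log_2N+O(1)$. The total time is thus
$$O\Big(\sum_h2^h\big(N2^{-2h/d}\big)^\omega\Big)=O\big((N^\omega+N^{d/2})\log N\big),$$
since the terms form a geometric progression from $N^\omega$ to $O(N^{d/2})$. As $d=n-1$, this completes the proof of Theorem 3. ∎
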